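\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\trn}{\operatorname{tr}_n}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bC}{\bm C}
\newcommand{\bD}{\bm D}\newcommand{\bE}{\bm E}\newcommand{\bF}{\bm F}
\newcommand{\bG}{\bm G}\newcommand{\bH}{\bm H}\newcommand{\bI}{\bm I}
\newcommand{\bJ}{\bm J}\newcommand{\bQ}{\bm Q}\newcommand{\bR}{\bm R}
\newcommand{\bS}{\bm S}\newcommand{\bT}{\bm T}\newcommand{\bU}{\bm U}
\newcommand{\bV}{\bm V}\newcommand{\bW}{\bm W}\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}\newcommand{\bZ}{\bm Z}
\newcommand{\ba}{\bm a}\newcommand{\bu}{\bm u}\newcommand{\bz}{\bm z}
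\newcommand{\bTh}{\bm\Theta}\newcommand{\bDe}{\bm\Delta}
\newcommand{\bGa}{\bm\Gamma}\newcommand{\bPi}{\bm\Pi}\newcommand{\bmu}{\bm\mu}
\newcommand{\hR}{\hat{\bm R}}\newcommand{\tR}{\tilde{\bm R}}\newcommand{\oR}{\bar{\bm R}}
\newcommand{\tu}{\tilde{\bm u}}\newcommand{\ou}{\bar{\bm u}}\newcommand{\oB}{\bar{\bm B}}
\newcommand{\tPi}{\tilde{\bm\Pi}}
\newcommand{\cR}{\mathcal R}\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}\newcommand{\cL}{\mathcal L}\newcommand{\cS}{\mathcal S}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Non-Asymptotic Performance Analysis of the Decentralized Eigendecomposition in Large Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
We study the eigenvectors that the decentralized power method computes from $N$ circular Gaussian snapshots with a finite number of averaging consensus iterations. The known expression for their second order statistics is a first order approximation, which needs many consensus iterations and many more snapshots than sensors. We remove both requirements. A deterministic fixed point equation is shown to give the second moment matrix of every isolated eigenvector with error $O(N^{-2})$, and the covariances of the eigenprojector entries with error $O(N^{-3})$. The bounds hold for every $N$. Their constants depend only on a normalized spectral gap and on a bound for the ratio of the effective rank to $N$, and not otherwise on the numbers of sensors, nodes or consensus iterations. For a fixed array we obtain closed form expressions, which contain the known ones as a limiting case. For one source observed by a walk-regular network of large subarrays, we find the exact signal-to-noise ratio below which the method loses the source.}

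\medskip
{\small\noindent\textbf{keywords:} decentralized eigendecomposition, power method, averaging consensus, eigenvector statistics, threshold effect.}

\section{Introduction}

Subspace methods for detection and direction finding start from the eigenvectors of a sample covariance matrix. In a sensor network without a fusion center, no node has access to this matrix. The decentralized power method (d-PM) \cite{SPK} avoids forming it: each inner product in the power method (PM) is replaced by $P$ iterations of an averaging consensus (AC) protocol \cite{XB}. The output then contains a sampling error and a consensus error, and $P$ should be chosen on the basis of their joint effect.

Suleiman, Pesavento and Zoubir \cite{SPZ} showed that the d-PM computes the eigenvectors of an element-wise masked sample covariance matrix. Their main result, \cite[Theorem~3]{SPZ}, approximates the second order statistics of these eigenvectors by the centralized expression of \cite[Theorem~9.2.2]{Bri} plus a squared consensus bias. The derivation linearizes in both errors, drops their product and gives no bound on the remainder. It therefore does not cover small $P$, or a number of sensors $M$ comparable to the number of snapshots $N$.

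Later work on decentralized eigendecomposition concerns new algorithms and their convergence on given data \cite{GXB,FTAP,AEM}. For masked sample covariance matrices, the spectral norm error is bounded in \cite{CGT}, but a norm bound does not determine eigenvector statistics. More is known without a mask. Dimension-free expansions of spectral projectors are derived in \cite{KL} for effective rank $o(N)$. Limits for $M$ proportional to $N$ are found in \cite{BBP,Paul,Mes,HYH}, and recent deterministic equivalents are given in \cite{Cheng,SD}.

The masked matrix is a block random matrix. For such matrices, second order error bounds go back to \cite{HT,CDM}, see also \cite{CGP}, with constants that grow with the number of blocks. This dependence is removed in \cite{CGV} for normalized traces of polynomials in independent square Gaussian matrices. The resolvent bound in \cite[Theorem~2.8]{BBH} is dimension-free and allows arbitrary correlations. However, it is only of first order in the inverse matrix size, which is the order of the eigenvector covariances that we wish to compute.

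Our main contribution is Theorem~\ref{thm:main}. It gives the means and covariances of the d-PM eigenprojectors with errors of order $N^{-2}$ and $N^{-3}$. It applies to every $P$ and to an arbitrary measurement covariance matrix whose effective rank may be proportional to $N$, and no dimension enters its constants. As a second contribution, we obtain explicit expressions in two cases. For a fixed array, Theorem~\ref{thm:fixed} extends \cite[Theorem~3]{SPZ} to every $P$ and bounds the remainder. For a single source and large subarrays, Theorem~\ref{thm:source} gives an exact threshold, which depends on $P$ in a setting where the first order analysis predicts no dependence on $P$ at all.

Sections~\ref{sec:model} and~\ref{sec:dpm} describe the measurements and the algorithm. Section~\ref{sec:analysis} contains the general analysis and Section~\ref{sec:source} treats the single source. The proofs are in the appendices.

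We write $\odot$ and $\otimes$ for the Hadamard and Kronecker products, $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $\jmath$ for the imaginary unit. The vectors $\bm e_i$ and $\bm 1$ are the $i$th unit vector and the all ones vector. For a square matrix, $\im\bX=(\bX-\bX^H)/(2\jmath)$. The covariance $\Cov(\xi,\eta)=\E[\xi\eta]-\E\xi\,\E\eta$ is taken without conjugation. Centralized estimates carry a hat and decentralized estimates a tilde.

\section{Measurement Model}\label{sec:model}

The network has $K$ nodes. Node $k$ has $M_k$ sensors and observes $\bz_k(t)\in\mathbb C^{M_k}$ for $t=1,\dots,N$. Stacking these vectors gives $\bz(t)\in\mathbb C^M$, and arranging them block diagonally gives
\[
\bZ(t)=\diag[\bz_1(t),\dots,\bz_K(t)]\in\mathbb C^{M\times K}.
\]
The matrix $\bT\in\{0,1\}^{M\times K}$ has $[\bT]_{ik}=1$ exactly when sensor $i$ is at node $k$.

The covariance matrix $\bR=\E[\bz(t)\bz^H(t)]\succ0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_M$ and eigenvectors $\bu_1,\dots,\bu_M$. Its sample estimate and its effective rank are
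\[
\hR=\frac1N\sum_{t=1}^N\bz(t)\bz^H(t),\qquad r=\frac{\Tr\bR}{\lambda_1}\in[1,M].
\]
We measure the size of a test matrix $\bF\in\mathbb C^{M\times M}$ by
\[
w(\bF)=\min\{\|\bF\|_*,\ r\|\bF\|\}\ \ge\ \|\bF\| .
\]

\section{Averaging Consensus and the Decentralized Power Method}\label{sec:dpm}

\subsection{Averaging Consensus}

One AC iteration multiplies the vector of the $K$ local values by a real symmetric matrix $\bW$. Let $\alpha_k$ and $\bm\beta_k$ be its eigenvalues and orthonormal eigenvectors. We assume the convergence conditions of \cite{XB}, namely $\alpha_1=1$, $\bm\beta_1=\bm1/\sqrt K$ and $\alpha=\max_{k\ge2}|\alpha_k|<1$. For $P\ge1$ iterations, define
\[
\bC=K\bW^P,\qquad \bH=\bT\bC\bT^T,\qquad
\kappa=K\max_i\sum_{k=1}^K|\alpha_k|^P[\bm\beta_k]_i^2 .
\]
Then $1\le\kappa\le\min\{K,1+K\alpha^P\}$. The eigendecomposition of $\bW$ gives a factorization $[\bH]_{ij}=\bm x_i^T\bm y_j$ with $\|\bm x_i\|^2,\|\bm y_j\|^2\le\kappa$. This implies Schur's inequalities
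\begin{equation}\label{eq:schur}
\|\bH\odot\bA\|\le\kappa\|\bA\|,\qquad\|\bH\odot\bA\|_*\le\kappa\|\bA\|_*,
\end{equation}
which are also a special case of Lemma~\ref{lem:cycle} below.

\subsection{The Decentralized Power Method}

Suppose that each node stores its own part of a vector $\bu$. Node $k$ can compute the $k$th entry of $\bZ^H(t)\bu$. After $P$ AC iterations and scaling by $K$, it holds the $k$th entry of $\bC\bZ^H(t)\bu$. It multiplies this number by $\bz_k(t)$ and averages over $t$. The network has then applied to $\bu$ the Hermitian matrix
\begin{equation}\label{eq:tR}
\tR=\frac1N\sum_{t=1}^N\bZ(t)\bC\bZ^H(t)=\bH\odot\hR .
\end{equation}
The d-PM repeats this product, deflates the eigenvectors already found and normalizes the result \cite{SPK}.

\section{Performance Analysis of the Decentralized Power Method}\label{sec:analysis}

We first introduce a deterministic counterpart of $\tR$ and bound the error made in passing to it. We then derive the second order statistics of the eigenvectors.

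\subsection{Assumptions}

\begin{itemize}
\item[A1:] The AC errors in the deflation and normalization steps are neglected.
\item[A2:] The PM iterations have converged.
\item[A3:] The snapshots are independent, zero-mean and circular complex Gaussian.
\end{itemize}
A1 and A2 are the assumptions of \cite{SPZ}, and A3 underlies the centralized expression used there. By \cite[Theorem~1]{SPZ}, the d-PM then returns the eigenvectors of $\tR$. We denote them by $\tu_1,\dots,\tu_M$, ordered by their eigenvalues $\tilde\lambda_1\ge\dots\ge\tilde\lambda_M$, and set
\[
\tPi_L=\sum_{l=1}^L\tu_l\tu_l^H .
\]
All three assumptions hold from now on. We use the following bound of Koltchinskii and Lounici, see \cite[Eq.~(2.4)]{KL}, applied to the stacked real and imaginary parts. There is an absolute constant $c_0$ such that, for $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:KL}
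\|\hR-\bR\|\le c_0\lambda_1\Big(\sqrt{r/N}+r/N+\sqrt{t/N}+t/N\Big).
\end{equation}

\subsection{A Deterministic Equivalent}

Define two linear maps, both of which preserve positive definiteness:
\[
\cR[\bTh]=\E[\bZ\bTh\bZ^H]=(\bT\bTh\bT^T)\odot\bR,\qquad
\cD[\bG]=\frac1N\E[\bZ^H\bG\bZ]=\frac1N\bT^T(\bG\odot\bR^T)\bT .
\]
For $\bX\in\mathbb C^{M\times M}$ consider the system
\begin{equation}\label{eq:fp}
\bG=(\cR[\bTh]-\bX)^{-1},\qquad\bTh=(\bI+\bC\bDe)^{-1}\bC,\qquad\bDe=\cD[\bG].
\end{equation}
Since $\E\tR=\cR[\bC]$, the system says that the finite sample size replaces the consensus matrix $\bC$ by an effective matrix $\bTh$. For two solutions, at $\bX_1$ and $\bX_2$, define the map
\[
\cK_{12}[\bA]=\cD\big[\bG_1\,\cR[\bTh_1\bA\bTh_2]\,\bG_2\big],\qquad\bA\in\mathbb C^{K\times K}.
\]

\begin{thm}\label{thm:fp}
\begin{enumerate}
\item[(i)] If $\im\bX$ is positive or negative definite, then \eqref{eq:fp} has exactly one solution $\bG(\bX)$ whose imaginary part is definite with the same sign. It is holomorphic in $\bX$. For any two such solutions, $\cK_{12}$ has spectral radius less than one.
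\item[(ii)] There is a compactly supported measure $\bmu$ on $\mathbb R$, with positive semidefinite values and $\bmu(\mathbb R)=\bI$, such that $\bG(\zeta\bI)=\int(s-\zeta)^{-1}\bmu(ds)$. For $x\notin\supp\bmu$, the number $\Tr\bmu((x,\infty))$ is an integer.
\item[(iii)] Let $x\in\mathbb R$. Suppose that \eqref{eq:fp} has a Hermitian solution $\bG_1$ at $\bX=x\bI$ for which $\cK_{11}$ has spectral radius less than one. Then $x\notin\supp\bmu$ and $\bG_1=\int(s-x)^{-1}\bmu(ds)$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:fp}.\end{proof}

Equations of this type are standard for block random matrices \cite{CDM,HRS}, and integer masses were studied in \cite{AEK}. We prove Theorem~\ref{thm:fp} in order to have these facts in the form needed here. By part (i) we may define
\[
\Psi(\bX_1,\bX_2)=-\log\det(\Id-\cK_{12})=\sum_{j\ge1}\frac1j\Tr\cK_{12}^j ,
\]
where $\cK_{12}$ is regarded as a $K^2\times K^2$ matrix. A related formula for the limiting fluctuations of block Gaussian matrices is given in \cite{DMB}.

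\subsection{Error Expressions for the Decentralized Power Method}

We compare the network with its \emph{$n$-fold replica}. In the replica, every sensor is replaced by $n$ copies at the same node, the covariance matrix is $\bR\otimes\bI_n$, and $nN$ snapshots are taken. Let $\hR_n$ be its sample covariance matrix and let $\tR_n=(\bH\otimes\bm1\bm1^T)\odot\hR_n$. Appendix~\ref{app:fp} shows that $\bmu$ and $\Psi$ describe the limit $n\to\infty$. The key step of the paper is that the actual network, $n=1$, is already very close to this limit.

For a smooth compactly supported function $f(s)=\int e^{\jmath\omega s}\hat f(\omega)\,d\omega$, let $\|f\|_{(5)}=\int(1+|\omega|)^5|\hat f(\omega)|\,d\omega$.

\begin{thm}\label{thm:rep}
Let $r\le\gamma N$ and choose the unit of power so that $\kappa\lambda_1=1$. For smooth compactly supported $f_1,f_2$, put $\phi_{i,n}=\Tr[(\bF_i\otimes\bI_n)f_i(\tR_n)]$. If $n$ is a power of two, then
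\begin{align}
\Big|\E\phi_{1,1}-\frac1n\E\phi_{1,n}\Big|&\le c\,\|f_1\|_{(5)}\,\frac{w(\bF_1)}{N^2},\label{eq:rep1}\\
\big|\Cov(\phi_{1,1},\phi_{2,1})-\Cov(\phi_{1,n},\phi_{2,n})\big|&\le c\,\|f_1\|_{(5)}\|f_2\|_{(5)}\,\frac{w(\bF_1)\|\bF_2\|}{N^3},\label{eq:rep2}\\
\big|\Cov(\phi_{1,n},\phi_{2,n})\big|&\le c\,\|f_1\|_{(5)}\|f_2\|_{(5)}\,\frac{w(\bF_1)\|\bF_2\|}{N},\label{eq:rep3}
\end{align}
where $c$ depends only on $\gamma$.
\end{thm}
\begin{proof}See Appendix~\ref{app:rep}.\end{proof}

To pass from smooth functions to eigenvectors we need a separation of eigenvalues, as does \cite{SPZ}. For $\delta>0$, we call an interval $(x_-,x_+)\subset(0,\infty)$ a \emph{$\delta$-gap} if
\[
x_+-x_-\ge\delta\kappa\lambda_1,\qquad\bmu((x_-,x_+))=\bm0,\qquad\bmu([x_+,\infty))\ne\bm0 .
\]
Its \emph{index} is the integer $L=\Tr\bmu([x_+,\infty))$. Let $\mathcal C_L$ be a sufficiently large positively oriented circle, centered on the real axis, whose leftmost point is the midpoint of the gap. Put
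\[
\bPi_L=\bmu([x_+,\infty))=-\frac1{2\pi\jmath}\oint_{\mathcal C_L}\bG(\zeta\bI)\,d\zeta .
\]

\begin{thm}\label{thm:main}
For all $\gamma,\delta>0$ there is a constant $c=c(\gamma,\delta)$ such that the following holds for all $N,M,K,P,\bW$ and $\bR$ with $r\le\gamma N$. If there is a $\delta$-gap of index $L$, then
\begin{equation}\label{eq:mean}
\big\|\E\tPi_L-\bPi_L\big\|\le\frac c{N^2},\qquad
\big\|\E\tPi_L-\bPi_L\big\|_*\le\frac{c\,r}{N^2}.
\end{equation}
If there are $\delta$-gaps of indices $L_1$ and $L_2$, possibly equal, then for all $\bF_1,\bF_2\in\mathbb C^{M\times M}$,
\begin{equation}\label{eq:cov}
\Big|\Cov\big(\Tr[\bF_1\tPi_{L_1}],\Tr[\bF_2\tPi_{L_2}]\big)-\mathcal V\Big|\le c\,\frac{w(\bF_1)\|\bF_2\|}{N^3},
\end{equation}
where
\[
\mathcal V=-\frac1{4\pi^2}\oint_{\mathcal C_{L_1}}\oint_{\mathcal C_{L_2}}
\frac{\partial^2}{\partial t_1\partial t_2}\Psi(\zeta_1\bI+t_1\bF_1,\ \zeta_2\bI+t_2\bF_2)\Big|_{t_1=t_2=0}\,d\zeta_2\,d\zeta_1 .
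\]
The integrand is defined at the non-real points of the contours and is bounded there.
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Since $\tu_l\tu_l^H=\tPi_l-\tPi_{l-1}$, with $\tPi_0=\bm0$, Eq.~\eqref{eq:mean} gives the second moment matrix of each eigenvector that is isolated by gaps. The choices $\bF=\bu_l\bm e_i^T$ and $\bF=\bm e_i\bu_l^H$ select the entries of the phase-aligned estimate $\tu_l(\tu_l^H\bu_l)$ and their conjugates. Hence \eqref{eq:cov} gives all covariances and pseudo-covariances of these entries, also between different eigenvectors, with error $O(N^{-3})$.

The network enters the constant only through the factor $\kappa$ in the definition of a $\delta$-gap. Neither the consensus bias nor the sampling error is required to be small.

Gaps can be verified with Theorem~\ref{thm:fp}(iii). There is also a simple sufficient condition. Let $\oR=\bH\odot\bR$ have eigenvalues $\bar\lambda_1\ge\dots\ge\bar\lambda_M$ and eigenvectors $\ou_l$, and put $\varepsilon_0=c_0\kappa\lambda_1(\sqrt{r/N}+r/N)$. Apply \eqref{eq:schur}, \eqref{eq:KL} with $t=\sqrt n$, and Weyl's inequality to the replicas, and let $n\to\infty$. It follows that $(\bar\lambda_{L+1}+\varepsilon_0,\bar\lambda_L-\varepsilon_0)\cap(0,\infty)$, if nonempty, is a gap of index $L$.

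\subsection{Explicit Expressions for a Fixed Array}

For fixed $M$, the terms of order $1/N$ can be written in closed form. Choose phases so that $\ou_l^H\tu_l\ge0$, and let $\delta\tu_l=\tu_l-\bu_l$. For a simple eigenvalue $\bar\lambda_l$, define
\begin{gather*}
\oB_l=\sum_{i\ne l}\frac{\ou_i\ou_i^H}{\bar\lambda_i-\bar\lambda_l},\qquad
\cS[\bA]=\cR\big[\bC\,\cD[\bA]\,\bC\big],\\
\bm b_l=\ou_l-\bu_l+\oB_l\cS[\oB_l]\ou_l-\oB_l^2\cS[\ou_l\ou_l^H]\ou_l-\tfrac12\big(\ou_l^H\cS[\oB_l^2]\ou_l\big)\ou_l .
\end{gather*}
Note that $\cS$ is proportional to $1/N$.

\begin{thm}\label{thm:fixed}
Suppose that each of $\bar\lambda_l$ and $\bar\lambda_m$ is simple and at distance at least $\delta\lambda_1$ from the other eigenvalues of $\oR$. Then, for every $P$,
\begin{align*}
\E[\delta\tu_l\,\delta\tu_m^H]&=\bm b_l\bm b_m^H+\oB_l\,\cS[\ou_l\ou_m^H]\,\oB_m+O(N^{-2}),\\
\E[\delta\tu_l\,\delta\tu_m^T]&=\bm b_l\bm b_m^T+\frac1N\oB_l\Big((\bR\diag[\ou_m]\bH)\odot(\bH\diag[\ou_l]\bR^T)\Big)\oB_m^T+O(N^{-2}),
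\end{align*}
with constants depending only on $M$ and $\delta$.
\end{thm}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

To recover \cite[Theorem~3]{SPZ}, let $\lambda_l,\lambda_m$ be simple, let $P$ be large and take $\bu_l^H\ou_l>0$. Define $\bB_l$ like $\oB_l$ with $\bR$ in place of $\oR$, and put $\bm h_l=(\oR-\bR)\bu_l$. Then $\bm b_l=-\bB_l\bm h_l+O(\alpha^{2P}+1/N)$, and the second terms above differ from their centralized values by $O(\alpha^P/N)$. This yields the expressions of \cite{SPZ}, where $\bu_l\bu_m^T$ should read $\bu_m\bu_l^T$, with the remainder
\[
O\big(\alpha^{3P}+\alpha^P/N+N^{-2}\big).
\]
Theorem~\ref{thm:fixed} removes the first two of these terms.

\section{Performance Analysis for a Single Source}\label{sec:source}

\subsection{Signal Model}

Let every node have $m=M/K$ sensors, and let one far-field source be observed in white noise of unit power. Then
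\begin{equation}\label{eq:spike}
\bR=\bI+\nu\,\ba\ba^H,\qquad\ba=[\ba_1^T,\dots,\ba_K^T]^T,\qquad\|\ba_k\|^2=1/K,
\end{equation}
where $\ba$ is the normalized steering vector and $\nu>0$ is the array signal-to-noise ratio. We assume that $\bW$ is \emph{walk-regular}, which means that each of its powers has a constant diagonal. Every circulant $\bW$ has this property. We also assume that $\tau_k=\alpha_k^P\ge0$ for all $k$, as is the case for even $P$.

The matrix $\bV=\sqrt K\diag[\ba_1,\dots,\ba_K]$ has orthonormal columns, $\ba=\bV\bm\beta_1$, and
\[
\oR=[\bC]_{11}\bI+\nu\bV\bW^P\bV^H .
\]
Thus $\ba$ is the principal eigenvector of $\oR$. For fixed $M$, the d-PM therefore estimates $\ba$ consistently for every $P$, so the inconsistency found in \cite{SPZ} has exceptions. Moreover $\bB_1\bm h_1=\bm0$, so \cite[Theorem~3]{SPZ} predicts centralized performance for every $P$.

\subsection{The Threshold of the d-PM}

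\begin{thm}\label{thm:source}
In this model, fix $K,\bW,P,\nu$ and let $N\to\infty$ with $M/N\to y\in(0,\infty)$. Define
\[
\chi=y\sum_{k=1}^K\frac{\tau_k^2}{(\nu+y(1-\tau_k))^2},\qquad q=\frac{\nu}{\nu+y}\,(1-\chi).
\]
If $\chi<1$, then
\[
\Big\|\E[\tu_1\tu_1^H]-q\,\ba\ba^H-\frac{1-q}M\bI\Big\|_*\to0,
\]
and in particular $\E|\ba^H\tu_1|^2\to q>0$. If $\chi\ge1$, then $\E|\ba^H\tu_1|^2\to0$.
\end{thm}
\begin{proof}See Appendix~\ref{app:source}.\end{proof}

The term $k=1$ of $\chi$ equals $y/\nu^2$ and gives the centralized threshold $\nu=\sqrt y$ and overlap of \cite{BBP,Paul}. Every other nonzero eigenvalue of $\bW$ raises the threshold.

As an example, take a ring of six nodes with all weights $1/3$, and let $P=2$ and $y=1$. The numbers $\tau_k$ are $1,\frac49,\frac49,\frac19,0,0$. For $\nu=2$, the limiting squared overlap is about $0.459$, against $0.5$ for centralized processing. For $\nu=1.05$ we have $\chi\approx1.06$, so the d-PM estimate becomes orthogonal to the steering vector while the centralized estimate does not.

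\section{Conclusions}

We have determined the second order statistics of the d-PM eigenvectors without linearizing in the consensus error or in the sampling error, and with remainder bounds that contain no dimension. The single source example shows that a finite number of AC iterations can lower the accuracy and move the threshold even when it causes no bias. We have kept Assumptions A1 and A2. The proof uses circular Gaussianity in an essential way, and we do not claim the same rates for other distributions.

\appendix

\section{Proof of Theorem \ref{thm:fp}}\label{app:fp}

In Appendices~\ref{app:fp}--\ref{app:main} we replace $\bC$ by $\bC/\kappa$ and $\bR$ by $\bR/\lambda_1$. This only rescales the spectral variable, so we may take $\kappa=\lambda_1=1$. By \eqref{eq:schur} and \eqref{eq:KL}, there is a number $\ell$, depending only on a bound $\gamma$ for $r/N$, such that
\begin{equation}\label{eq:ell}
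\Pr(\|\tR_n\|>\ell)\le e^{-nN}.
\end{equation}
If $\im\bDe$ is definite, then $\bI+\bC\bDe$ is invertible. Indeed, $\bm v=-\bC\bDe\bm v$ makes $(\bDe\bm v)^H\bm v$ real, which forces $\bm v=\bm0$. Also $\bTh=\bC(\bI+\bDe\bC)^{-1}$, so the Hermitian transpose of a solution at $\bX$ is a solution at $\bX^H$.

\paragraph{Uniqueness.}
For two solutions with imaginary parts as in (i), let
\[
\cL_{12}[\bA]=\bG_1\cR[\bTh_1\cD[\bA]\bTh_2]\bG_2 .
\]
This map has the same nonzero eigenvalues as $\cK_{12}$. From $\bTh_2-\bTh_1=\bTh_1(\bDe_1-\bDe_2)\bTh_2$ we get
\begin{equation}\label{eq:diff}
\bG_1-\bG_2=\bG_1(\bX_1-\bX_2)\bG_2+\cL_{12}[\bG_1-\bG_2].
\end{equation}
With an independent copy $\check\bZ$ of $\bZ$, we have $\cL_{12}[\bA]=\E[\bY_1\bA\bY_2]$, where $\bY_1=\bG_1\bZ\bTh_1\check\bZ^H/\sqrt N$ and $\bY_2=\check\bZ\bTh_2\bZ^H\bG_2/\sqrt N$. Let $\bJ_i=\pm\im\bG_i\succ0$. Applying \eqref{eq:diff} to the pairs $(\bG_1,\bG_1^H)$ and $(\bG_2^H,\bG_2)$ gives
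\[
\E[\bY_1\bJ_1\bY_1^H]\prec\bJ_1,\qquad\E[\bY_2^H\bJ_2\bY_2]\prec\bJ_2 .
\]
By the Cauchy--Schwarz inequality, $\cL_{12}$ is a strict contraction for the norm $\|\bJ_1^{-1/2}\bA\bJ_2^{-1/2}\|$. This proves the claim on the spectral radius. Taking $\bX_1=\bX_2$ in \eqref{eq:diff} proves uniqueness.

\paragraph{Existence.}
Keep $M,K,N$ fixed and let $n\to\infty$. We identify an $M\times M$ matrix $\bA$ with $\bA\otimes\bI_n$. The map $\trn$ replaces each $n\times n$ block by its normalized trace. Let $\bQ=(\tR_n-\bX)^{-1}$, so that $\|\bQ\|\le\|(\im\bX)^{-1}\|$. Let $\bZ$ now denote the $nM\times K$ matrix of the first snapshot of the replica, and let $\bQ_\circ$ be the resolvent with that snapshot omitted. The matrix inversion lemma gives
\begin{equation}\label{eq:wood}
\bC\bZ^H\bQ=\hat\bTh\bZ^H\bQ_\circ,\qquad
\bQ\bZ\bC=\bQ_\circ\bZ\hat\bTh,\qquad
\bQ=\bQ_\circ-\frac{\bQ_\circ\bZ\hat\bTh\bZ^H\bQ_\circ}{nN},
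\end{equation}
where $\hat\bTh=(\bI+\bC\bZ^H\bQ_\circ\bZ/(nN))^{-1}\bC$. A prime denotes the same objects for the data $\bz'(t)=\rho\bz(t)+\sqrt{1-\rho^2}\,\check\bz(t)$, where $\check\bz$ is an independent copy and $0\le\rho\le1$. We use two elementary facts.

(a) Replacing or omitting one snapshot changes $\bQ$ and $\bQ\bA\bQ'$ by matrices of bounded rank and norm. It therefore changes their images under $\trn$ by $O(1/n)$. By the Efron--Stein inequality, these images have variance $O(1/n)$.

(b) Let $\bA_n$ be bounded in norm and independent of $(\bZ,\bZ')$, with $\trn\bA_n\to\bA$ in probability. Then, in probability,
\[
\frac{\bZ^H\bA_n\bZ'}{nN}\to\rho\,\cD[\bA],\qquad
\trn[\bZ\bTh\bZ'^H\bA_n]\to\rho\,\cR[\bTh]\bA\quad\text{for every }\bTh .
\]
Indeed, the entries are Gaussian quadratic forms whose conditional means have these limits and whose conditional variances are $O(1/n)$. The case $\rho=1$ is $\bZ'=\bZ$.

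Let $\bG$ be a subsequential limit of $\E\trn\bQ$. Since $\im\bQ=\bQ(\im\bX)\bQ^H$, Eq.~\eqref{eq:ell} shows that $\im\bG$ is definite with the sign of $\im\bX$. By (a) and (b), $\hat\bTh\to\bTh=(\bI+\bC\cD[\bG])^{-1}\bC$ in probability. The snapshots are exchangeable, so \eqref{eq:wood} gives
\[
\bI+\bX\,\E\trn\bQ=\E\trn[\tR_n\bQ]=\E\trn[\bZ\bC\bZ^H\bQ]\to\cR[\bTh]\bG .
\]
Here and below, expectations converge because the variables are bounded by a constant times $(\|\bZ\|^2+\|\bZ'\|^2)/n$, which is bounded in $L^2$. Thus $\bG$ solves \eqref{eq:fp}. By uniqueness the whole sequence converges, and by Vitali's theorem the limit is holomorphic. This proves (i).

\paragraph{The measure.}
Let $\bmu_n$ be the image under $\E\trn$ of the spectral measure of $\tR_n$. Its Stieltjes transform converges to $\bG(\zeta\bI)$. With \eqref{eq:ell}, this shows that
\begin{equation}\label{eq:weak}
\bmu_n\to\bmu\ \text{ weakly},\qquad\supp\bmu\subset[-\ell,\ell].
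\end{equation}
Differentiating \eqref{eq:fp} at $\bX=\zeta\bI$ and using $\Tr[\bG\cR[\bA]]=N\Tr[\bDe\bA]$, we find
\begin{equation}\label{eq:wind}
-\Tr\bG=\frac d{d\zeta}\Big(-\log\det\bG+N\log\det(\bI+\bC\bDe)-N\Tr[\bTh\bDe]\Big).
\end{equation}
Both determinants are holomorphic off $\supp\bmu$ and have isolated zeros. On a circle that avoids these zeros and $\supp\bmu$, the enclosed mass $-\frac1{2\pi\jmath}\oint\Tr\bG\,d\zeta$ is thus an integer combination of two winding numbers. This proves (ii).

For (iii), the derivative of the fixed point map with respect to $\bG$ is $\cL_{11}$. The implicit function theorem gives a holomorphic solution near $x$, which is Hermitian on the real axis by local uniqueness. Its derivative at $x$ is $\sum_{j\ge0}\cL_{11}^j[\bG_1^2]\succ0$. Its imaginary part is therefore positive definite just above the real axis, where it must equal $\bG(\zeta\bI)$ by (i). Stieltjes inversion proves (iii). \qed

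\paragraph{The limiting covariance.}
For use in Appendix~\ref{app:main}, we show that for non-real $\zeta_1,\zeta_2$,
\begin{multline}\label{eq:limcov}
\lim_{n\to\infty}\Cov\big(\Tr[\bF_1(\tR_n-\zeta_1\bI)^{-1}],\Tr[\bF_2(\tR_n-\zeta_2\bI)^{-1}]\big)\\
=\partial_{t_1}\partial_{t_2}\Psi(\zeta_1\bI+t_1\bF_1,\zeta_2\bI+t_2\bF_2)\big|_{t_1=t_2=0}.
\end{multline}
We need the standard Gaussian covariance identity, written for functions of a sample covariance matrix. Let $\bS,\bS'$ be the sample covariance matrices of $N$ snapshots $\bz(t),\bz'(t)$, let $\bS_\times=\frac1N\sum_t\bz(t)\bz'^H(t)$, and let $\partial_{ab}=\partial/\partial[\bS]_{ab}$. By the chain rule, the identity reads
\begin{equation}\label{eq:gcov}
\Cov(\xi(\bS),\eta(\bS))=\frac1N\int_0^1\E\sum_{a,b,a',b'}\partial_{ab}\xi(\bS)\,\partial_{a'b'}\eta(\bS')
\Big([\bR]_{ab'}[\bS_\times^H]_{a'b}+[\bS_\times]_{ab'}[\bR]_{a'b}\Big)d\rho .
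\end{equation}

Let $\bQ$ be taken at $\bX_1$ and $\bQ'$ at $\bX_2$, and let $\bY$ be a subsequential limit of $\E\trn[\bQ\bA\bQ']$. Apply $\E\trn$ to $(\tR_n-\bX_1)\bQ\bA\bQ'=\bA\bQ'$. Using exchangeability, \eqref{eq:wood}, (a) and (b), we obtain
\[
(\cR[\bTh_1]-\bX_1)\bY-\rho^2\cR[\bTh_1\cD[\bY]\bTh_2]\bG_2=\bA\bG_2 .
\]
Hence $\trn[\bQ\bA\bQ']\to\mathcal T[\bA]=(\Id-\rho^2\cL_{12})^{-1}[\bG_1\bA\bG_2]$ in probability.

Now apply \eqref{eq:gcov} to the replica, with $\xi=\Tr\log(\tR_n-\bX_1)$ and $\eta=\Tr\log(\tR_n-\bX_2)$. The derivative $\partial_{ab}\xi$ is $[\bQ]_{ba}$ times the $(a,b)$ entry of the mask. By exchangeability, the first of the two terms in \eqref{eq:gcov} contributes the integrand
\[
\frac1{nN}\E\sum_{k,l=1}^K\big[\bC\bZ^H\bQ\,\cR[\bm e_k\bm e_l^T]\,\bQ'\bZ'\bC\big]_{kl}.
\]
By \eqref{eq:wood} and (b), this converges to
\[
\rho\sum_{k,l}\big[\bTh_1\cD[\mathcal T[\cR[\bm e_k\bm e_l^T]]]\bTh_2\big]_{kl}
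=\rho\Tr\big[(\Id-\rho^2\cL_{12})^{-1}\cL_{12}\big],
\]
where the equality is cyclicity of the trace of linear maps. The integral over $\rho$ is $\Psi(\bX_1,\bX_2)/2$. In the same way, the second term gives $\Psi(\bX_2,\bX_1)/2$.

These two values are equal. For the bilinear form $\Tr[\bA_1\bA_2]$, the transpose of $\cR$ is $N\cD$, so the transpose of $\cK_{12}$ is a cyclic rearrangement of the four maps composing $\cK_{21}$. Finally, the integrands are bounded uniformly in $n$ and $\rho$, and locally uniformly in $\bX_1,\bX_2$. Thus $\Cov(\xi,\eta)\to\Psi(\bX_1,\bX_2)$, and Vitali's theorem allows us to differentiate. This gives \eqref{eq:limcov}.

\section{Proof of Theorem \ref{thm:rep}}\label{app:rep}

We interpolate between two independent copies of the network and its two-fold replica. Gaussian interpolation is used for related comparisons in \cite{CGP,BBH}. Here a symmetry between the copies gains a second factor $1/N$. What remains is a single cyclic product, which the next lemma bounds without reference to any dimension. The lemma uses the factorization argument for multilinear Schur multipliers, cf.\ \cite{JTT}.

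Call a real matrix \emph{admissible} if its entries have the form $\bm x_i^T\bm y_j$ with real vectors of norm at most one. The normalized mask $\bH$ is admissible. Admissibility is preserved by transposition, by padding with zeros, and by the Kronecker product with $\bm1\bm1^T$ or $\bI$.

\begin{lem}\label{lem:cycle}
Let $\bA_1,\dots,\bA_p$ be square matrices of equal size. For each $e$ in a finite set, let $\bH_e$ be admissible and let $s_e,t_e\in\{1,\dots,p\}$. With $i_{p+1}=i_1$, put
\begin{equation}\label{eq:loop}
\Lambda=\sum_{i_1,\dots,i_p}\ \prod_{s=1}^p[\bA_s]_{i_si_{s+1}}\prod_e[\bH_e]_{i_{s_e}i_{t_e}} .
\end{equation}
Then $|\Lambda|\le\|\bA_{s_0}\|_*\prod_{s\ne s_0}\|\bA_s\|$ for every $s_0$.
\end{lem}

\begin{proof}
After a cyclic relabeling, $s_0=p$. After transposing some $\bH_e$, we have $s_e\le t_e$. Write $[\bH_e]_{ij}=\bm x_{e,i}^T\bm y_{e,j}$, and fix a real unit vector $\bm o_e$ in the space of these vectors. If $s_e<t_e$, put
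\[
\bm O_{e,s_e}(i)=\bm o_e\bm x_{e,i}^T,\qquad\bm O_{e,t_e}(i)=\bm y_{e,i}\bm o_e^T .
\]
If $s_e=t_e$, put $\bm O_{e,s_e}(i)=[\bH_e]_{ii}\bI$. At all other positions $s$, put $\bm O_{e,s}(i)=\bI$. These matrices are contractions, and
\[
\bm o_e^T\bm O_{e,1}(i_1)\cdots\bm O_{e,p}(i_p)\bm o_e=[\bH_e]_{i_{s_e}i_{t_e}} .
\]
The block diagonal matrices $\bm O_s=\sum_i\bm e_i\bm e_i^T\otimes\bigotimes_e\bm O_{e,s}(i)$ are also contractions. With $\bm o=\bigotimes_e\bm o_e$, we have $\Lambda=\Tr[\bY\bA_p]$, where
\[
\bY=(\bI\otimes\bm o)^T\bm O_1(\bA_1\otimes\bI)\bm O_2\cdots(\bA_{p-1}\otimes\bI)\bm O_p(\bI\otimes\bm o).
\]
Since $\|\bY\|\le\prod_{s<p}\|\bA_s\|$, the claim follows.
\end{proof}

A \emph{loop} is a function $\Lambda(\bS)$ of the form \eqref{eq:loop} in which one factor is a constant matrix $\bF$ and every other factor $\bA_s$ is one of the following:
\begin{itemize}
\item a constant contraction;
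\item the matrix $\bS$;
\item a matrix exponential $e^{\jmath\omega_s\bH_s\odot\bS}$, with $\omega_s$ real and $\bH_s$ symmetric and admissible.
\end{itemize}
Put $\Omega=1+\sum_s|\omega_s|$. The replicated loop $\Lambda_n$ is obtained by taking the Kronecker product of every constant factor with $\bI_n$, and of every admissible matrix with the $n\times n$ matrix $\bm1\bm1^T$.

\begin{lem}\label{lem:double}
Let $\bR$ be any covariance matrix with $\|\bR\|\le2$ and $\Tr\bR\le2r\le2\gamma N$, and define $w$ with this $r$. For every loop with $p$ factors and every power of two $n$,
\[
\Big|\frac1n\E\Lambda_n(\hR_n)-\E\Lambda(\hR)\Big|\le c(p,\gamma)\,\Omega^4\,\frac{w(\bF)}{N^2}.
\]
\end{lem}

\begin{proof}
It suffices to treat $n=2$. Indeed, passing to the $n$-fold replica multiplies $N$, $r$ and $w(\bF)$ by $n$. The normalized difference between the replicas of orders $n$ and $2n$ is then at most $c\,\Omega^4w(\bF)/(nN)^2$, which is summable over powers of two.

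\emph{Step 1: interpolation.} Let $\bm\Xi=\bR\otimes\diag[1,-1]$, and for $0\le\theta\le1$ let
\[
\bR_\pm=\tfrac12(\bR\otimes\bI_2\pm\theta\,\bm\Xi)\succeq0 .
\]
Let $\bS_+$ and $\bS_-$ be independent sample covariance matrices of $N$ snapshots with covariances $\bR_+$ and $\bR_-$. Put $\bS=\bS_++\bS_-$ and $\bD=\bS_+-\bS_-$. At $\theta=0$, $\bS$ has the law of $\hR_2$. At $\theta=1$, it is a direct sum of two independent copies of $\hR$, so that $\E\Lambda_2(\bS)=2\E\Lambda(\hR)$.

For a circular Gaussian vector whose covariance has derivative $\dot\bR$, we have $\frac d{d\theta}\E\phi=\sum_{i,j}[\dot\bR]_{ij}\E[\partial^2\phi/\partial z_i\partial z_j^*]$. For a function of a sample covariance matrix $\bS_\pm$, summing over the snapshots turns the right hand side into
\[
\sum_{i,j}[\dot\bR_\pm]_{ij}\,\E\Big[\partial_{ij}\phi+\frac1N\sum_{a,b}[\bS_\pm]_{ba}\,\partial_{ia}\partial_{bj}\phi\Big].
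\]
Since $\dot\bR_\pm=\pm\bm\Xi/2$, the first order terms of the two families cancel. Hence
\begin{equation}\label{eq:dtheta}
\frac d{d\theta}\E\Lambda_2(\bS)=\frac1{2N}\E\sum_{i,a,b,j}[\bm\Xi]_{ij}[\bD]_{ba}\,\partial_{ia}\partial_{bj}\Lambda_2(\bS).
\end{equation}

\emph{Step 2: two derivatives split the cycle.} For any mask $\bH$,
\begin{equation}\label{eq:cut}
\begin{aligned}
\partial_{ab}[\bS]_{ij}&=[\bI]_{ia}[\bI]_{bj},\\
\partial_{ab}[e^{\jmath\omega\bH\odot\bS}]_{ij}&=\jmath\omega[\bH]_{ab}\int_0^1[e^{\jmath u\omega\bH\odot\bS}]_{ia}\,[e^{\jmath(1-u)\omega\bH\odot\bS}]_{bj}\,du .
\end{aligned}
\end{equation}
Thus $\partial_{ab}$ cuts a product of matrices at one place: the product arrives at index $a$ and resumes from index $b$. A cut may add an admissible factor. It leaves $\Omega$ and the existing constant factors unchanged, and the coefficients of the resulting terms have total modulus at most $c(p)\Omega$.

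In each term of \eqref{eq:dtheta}, the two cuts divide the cycle into an arc from $j$ to $i$ and an arc from $a$ to $b$. The factor $[\bm\Xi]_{ij}$ closes the first arc and $[\bD]_{ba}$ closes the second. We obtain two cycles, which are linked only through admissible factors.

\emph{Step 3: one cycle has mean zero.} Every summation index is a pair consisting of a sensor and a copy number in $\{1,2\}$. Fix the sensors of all indices. The admissible factors do not depend on the copy numbers, so the sum over the copy numbers is a constant times $\xi\eta$. Here $\xi=\xi(\bS)$ comes from the cycle containing $\bm\Xi$, and $\eta=\eta(\bS,\bD)$ from the cycle containing $\bD$.

Let $\bJ$ be the permutation matrix that exchanges the two copies. Since $\bJ\bR_\pm\bJ=\bR_\mp$, the matrices $\bJ\bS\bJ$ and $\bS$ have the same law. The replicated constant factors and masks are invariant under this exchange, whereas $\bJ\bm\Xi\bJ=-\bm\Xi$. Therefore $\xi(\bJ\bS\bJ)=-\xi(\bS)$. It follows that $\E\xi=0$ and $\E[\xi\eta]=\Cov(\xi,\eta)$.

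\emph{Step 4: the covariance joins the cycles.} Apply \eqref{eq:gcov} to $\Cov(\xi,\eta)$. As there are two independent families of snapshots, the right hand side is a sum of two such expressions, with derivatives in $\bS_+$ and in $\bS_-$ respectively. The factor $\bD$ obeys the first rule in \eqref{eq:cut} up to a sign.

The derivative $\partial_{ab}$ opens the cycle of $\xi$ into an arc from $b$ to $a$, and $\partial_{a'b'}$ opens the cycle of $\eta$ into an arc from $b'$ to $a'$. The two remaining factors in \eqref{eq:gcov} have indices $(a,b')$ and $(a',b)$, so they join these arcs into a single cycle. Now restore the sum over the sensors. We find that \eqref{eq:dtheta} equals $N^{-2}$ times a weighted sum and integral, of total weight at most $c(p)\Omega^4$, of expectations of expressions of the form \eqref{eq:loop}.

Each of these expressions contains $\bF\otimes\bI_2$ once and $\bm\Xi$ once. Its other factors are contractions, one factor $\bR_\pm$, and at most $p+2$ random factors of norm at most $\sum_\pm(\|\bS_\pm\|+\|\bS'_\pm\|)$. By \eqref{eq:KL}, each moment of this sum is bounded in terms of $\gamma$. Apply Lemma~\ref{lem:cycle} with the nuclear norm on $\bF\otimes\bI_2$, or on $\bm\Xi$, where $\|\bm\Xi\|_*\le4r$. Each expectation is then at most $c(p,\gamma)w(\bF)$. Integration over $\theta$ completes the proof.
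\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
By Fourier inversion, it suffices to consider $f_i(s)=e^{\jmath\omega_is}$ and to prove the bounds with $(1+|\omega_i|)^5$ in place of $\|f_i\|_{(5)}$. Then $\phi_{1,1}$ is a loop, and Lemma~\ref{lem:double} gives \eqref{eq:rep1}.

For the covariance, assume $\|\bF_2\|=1$. Put $\bU_u=e^{\jmath u\omega_1\bH\odot\bS}$ and $\bU'_v=e^{\jmath v\omega_2\bH\odot\bS'}$. By \eqref{eq:gcov} and \eqref{eq:cut},
\begin{multline}\label{eq:covloop}
\Cov(\phi_{1,1},\phi_{2,1})=-\frac{\omega_1\omega_2}N\int_{[0,1]^3}\E\sum_{a,b,a',b'}[\bH]_{ab}[\bH]_{a'b'}\,
[\bU_{1-u}\bF_1\bU_u]_{ba}\,[\bU'_{1-v}\bF_2\bU'_v]_{b'a'}\\
\times\Big([\bR]_{ab'}[\bS_\times^H]_{a'b}+[\bS_\times]_{ab'}[\bR]_{a'b}\Big)\,du\,dv\,d\rho .
\end{multline}
Both terms are single cycles $b\to a\to b'\to a'\to b$. They are loops in the sample covariance matrix
\[
\begin{pmatrix}\bS&\bS_\times\\\bS_\times^H&\bS'\end{pmatrix}
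\]
of the stacked snapshots $(\bz(t),\bz'(t))$. To see this, note that the mask $\diag[\bH,\bH]$ produces the exponentials in $\bS$ and $\bS'$ as diagonal blocks, and that constant partial isometries extract any block. The covariance of the stacked snapshots has norm at most $2$ and trace $2r$.

For the $n$-fold replica, \eqref{eq:covloop} holds with the replicated loops and with $nN$ in place of $N$. Lemma~\ref{lem:double} therefore bounds the difference of the two covariances by
\[
c\,|\omega_1\omega_2|\,(1+|\omega_1|+|\omega_2|)^4\,\frac{w(\bF_1)}{N^3},
\]
which proves \eqref{eq:rep2}. Finally, apply Lemma~\ref{lem:cycle} to the replicated form of \eqref{eq:covloop}, with the nuclear norm on $\bF_1\otimes\bI_n$ or on $\bR\otimes\bI_n$. This gives \eqref{eq:rep3}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Constants $c$ depend only on $\gamma$ and $\delta$, and constants $c_k$ also on $k$. Letting $n\to\infty$ in \eqref{eq:rep1} and using \eqref{eq:weak} gives
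\begin{equation}\label{eq:smooth}
\Big|\E\Tr[\bF f(\tR)]-\Tr\Big[\bF\int f\,d\bmu\Big]\Big|\le c\,\|f\|_{(5)}\frac{w(\bF)}{N^2}.
\end{equation}
Let $x\ge\delta/2$ be the midpoint of the gap and let $\varepsilon=\delta/10$. Choose a smooth function $h$ with values in $[0,1]$ that equals one on $[-\ell,\ell]\setminus(x-\varepsilon,x+\varepsilon)$, and that vanishes on $[x-\varepsilon/2,x+\varepsilon/2]$ and outside $[-\ell-1,\ell+1]$. Let $f=h$ on $(x,\infty)$ and $f=0$ elsewhere. We can arrange that $\|f\|_{(5)}\le c$, and we have $\int f\,d\bmu=\bPi_L$. By \eqref{eq:schur},
\begin{equation}\label{eq:crude}
0\le\Tr f(\tR)\le\frac{\|\tR\|_*}x\le\frac{\Tr\hR}x,\qquad\big(\E(\Tr\hR)^4\big)^{1/4}\le c\,r\le cN .
\end{equation}
With \eqref{eq:smooth} for $\bF=\bI$, this also gives $L\le cN$.

\paragraph{Step 1: separation of the eigenvalues.}
Let $\mathcal E_L$ be the event that $\|\tR\|\le\ell$, $\tilde\lambda_L\ge x+\varepsilon$ and $\tilde\lambda_{L+1}\le x-\varepsilon$, where $\tilde\lambda_0=\infty$ and $\tilde\lambda_{M+1}=-\infty$. We claim that
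\begin{equation}\label{eq:event}
\Pr(\mathcal E_L^c)\le c_kN^{-k}\quad\text{for every }k\ge1.
\end{equation}
We may assume that $N$ exceeds a constant, since the claim is otherwise trivial.

By Weyl's inequality and \eqref{eq:schur}, each $\tilde\lambda_l$ is a locally Lipschitz function of the whitened data, with gradient norm at most $c(\|\hR\|/N)^{1/2}$. For a function $\phi$ of a standard Gaussian vector, the Maurey--Pisier inequality \cite{Pis} states that $\E|\phi-\E\phi|^{2k}\le c_k\E\|\nabla\phi\|^{2k}$. With \eqref{eq:KL}, it gives
\begin{equation}\label{eq:conc}
\Pr\big(|\tilde\lambda_l-\E\tilde\lambda_l|>\varepsilon\big)\le c_kN^{-k}.
\end{equation}
Apply \eqref{eq:smooth} with $\bF=\bI$ to a nonnegative bump function that is supported in the gap and equals one on $[x-3\varepsilon,x+3\varepsilon]$. The expected number of eigenvalues in this interval is at most $cr/N^2\le c/N$. By \eqref{eq:conc}, no mean $\E\tilde\lambda_l$ can then lie in $[x-2\varepsilon,x+2\varepsilon]$.

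Let $L'$ be the number of means above $x$. Using \eqref{eq:conc} for $l=L'$ and $l=L'+1$, together with \eqref{eq:ell}, we obtain \eqref{eq:event} with $L'$ in place of $L$. On $\mathcal E_{L'}$ we have $\Tr f(\tR)=L'$. Hence \eqref{eq:crude} gives first $L'\le cN$, and then $|\E\Tr f(\tR)-L'|\le c/N$ by H\"older's inequality. On the other hand, \eqref{eq:smooth} gives $|\E\Tr f(\tR)-L|\le c/N$. As $L$ and $L'$ are integers, they are equal. This proves \eqref{eq:event}.

\paragraph{Step 2: the mean.}
On $\mathcal E_L$ we have $f(\tR)=\tPi_L$. Both $\Tr[\bF f(\tR)]$ and $\Tr[\bF\tPi_L]$ have $L^4$ norm at most $cN\|\bF\|$. By H\"older's inequality and \eqref{eq:event},
\begin{equation}\label{eq:replace}
\Big(\E\big|\Tr[\bF(\tPi_L-f(\tR))]\big|^2\Big)^{1/2}\le c\,\|\bF\|N^{-4}.
\end{equation}
With \eqref{eq:smooth}, this yields $|\Tr[\bF(\E\tPi_L-\bPi_L)]|\le c\,w(\bF)/N^2$ for all $\bF$. The duality of the spectral and nuclear norms gives \eqref{eq:mean}.

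\paragraph{Step 3: the covariance.}
Construct $h_i$ and $f_i$ as above for the two gaps. By \eqref{eq:replace}, replacing $\tPi_{L_i}$ by $f_i(\tR)$ changes the covariance by at most $c\|\bF_1\|\|\bF_2\|N^{-3}$. In view of \eqref{eq:rep2}, it remains to show that $\Cov(\phi_{1,n},\phi_{2,n})\to\mathcal V$ along powers of two.

Let the circles cross the real axis for the second time to the right of $\ell+2$, and put $h_{i,\zeta}(s)=h_i(s)/(s-\zeta)$. By Cauchy's formula, $f_i=-\frac1{2\pi\jmath}\oint_{\mathcal C_{L_i}}h_{i,\zeta}\,d\zeta$. Hence
\[
\Cov(\phi_{1,n},\phi_{2,n})=-\frac1{4\pi^2}\oint\oint\Cov\big(\Tr[\bF_1h_{1,\zeta_1}(\tR_n)],\Tr[\bF_2h_{2,\zeta_2}(\tR_n)]\big)\,d\zeta_2\,d\zeta_1 .
\]
The circle $\mathcal C_{L_i}$ avoids $\supp h_i$, so $\|h_{i,\zeta}\|_{(5)}$ is bounded on it. By \eqref{eq:rep3}, the integrand is bounded uniformly in $n,\zeta_1,\zeta_2$.

The solution of \eqref{eq:fp} for the replica is $\bG\otimes\bI_n$. The replica therefore has the same gaps, and Step 1 applies to it with $nN$ snapshots. Thus, for non-real $\zeta$, we have $h_{i,\zeta}(\tR_n)=(\tR_n-\zeta\bI)^{-1}$ outside an event of probability $O(n^{-k})$ for every $k$. All the traces involved are $O(n)$, so the integrand has the limit \eqref{eq:limcov}. Dominated convergence completes the proof. \qed

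\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

Scale so that $\lambda_1=1$, and let $\bE=\bH\odot(\hR-\bR)$, so that $\tR=\oR+\bE$. For $\|\bE\|\le\delta/8$, the vector $\tu_l$ is a smooth function of $\bE$, with derivatives bounded in terms of $M$ and $\delta$. Expanding the eigenvalue equation and the normalization gives
\begin{equation}\label{eq:taylor}
\tu_l=\ou_l-\oB_l\bE\ou_l+\oB_l\bE\oB_l\bE\ou_l-(\ou_l^H\bE\ou_l)\oB_l^2\bE\ou_l-\tfrac12\|\oB_l\bE\ou_l\|^2\ou_l+\bm c_l(\bE)+O(\|\bE\|^4),
\end{equation}
where $\bm c_l$ is a homogeneous cubic polynomial. Since $\|\tu_l\|=1$, the remainder bound holds for all $\bE$ after enlarging its constant.

The matrix $\bE$ is an average of $N$ independent centered matrices, whose moments are bounded in terms of $M$ because $\kappa\le K\le M$. Hence all third moments of its entries are $O(N^{-2})$, and $\E\|\bE\|^k=O(N^{-2})$ for each $k\ge4$. For circular Gaussian data, $\Cov([\hR]_{ia},[\hR]_{bj})=[\bR]_{ij}[\bR]_{ba}/N$. It follows that
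\[
\E[\bE\bA\bE]=\cS[\bA],\qquad
\E[(\bE\bu)(\bE\bm v)^T]=\frac1N(\bR\diag[\bm v]\bH)\odot(\bH\diag[\bu]\bR^T).
\]
Taking expectations in \eqref{eq:taylor} now gives $\E\,\delta\tu_l=\bm b_l+O(N^{-2})$. Moreover, the covariance and the pseudo-covariance of $\tu_l$ and $\tu_m$ equal those of $\oB_l\bE\ou_l$ and $\oB_m\bE\ou_m$ up to $O(N^{-2})$. Adding the products of the means proves the theorem. \qed

\section{Proof of Theorem \ref{thm:source}}\label{app:source}

Here $r/N$ is bounded and $\kappa\lambda_1$ is fixed, so the supports of the measures $\bmu$ lie in a fixed bounded interval.

\paragraph{Reduction of the system.}
Let $\mathcal A$ be the algebra of polynomials in $\bW$. Its elements have constant diagonal. If $\bDe\in\mathcal A$, then $\bTh\in\mathcal A$, and \eqref{eq:spike} gives $\cR[\bTh]=[\bTh]_{11}\bI+\frac\nu K\bV\bTh\bV^H$. At $\bX=\zeta\bI$, the system \eqref{eq:fp} becomes
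\begin{equation}\label{eq:red}
\begin{gathered}
\bG=g_N(\bI-\bV\bV^H)+\bV\bGa_N\bV^H,\qquad g_N=\frac1{[\bTh]_{11}-\zeta},\qquad\bGa_N=\Big(\frac{\bI}{g_N}+\frac\nu K\bTh\Big)^{-1},\\
\bDe=\frac{m-1}N\,g_N\bI+\frac1N\Big([\bGa_N]_{11}\bI+\frac\nu K\bGa_N\Big).
\end{gathered}
\end{equation}
This is a fixed point equation in $\mathcal A$, analytic in the parameters $((m-1)/N,1/N)$, which tend to $(y/K,0)$. At the limiting parameters it reduces to $\bDe=\frac yKg\bI$ and
\begin{equation}\label{eq:lim}
\zeta=\sigma(g)=-\frac1g+\sum_{k}\frac{\tau_k}{1+yg\tau_k},\qquad
\bGa=\sum_k\frac{g(1+yg\tau_k)}{1+(y+\nu)g\tau_k}\bm\beta_k\bm\beta_k^T .
\end{equation}
Define
\[
\chi(g)=y\sum_k\frac{g^2\tau_k^2}{(1+yg\tau_k)^2},\qquad g_*=-\frac1{y+\nu}.
\]
Then $\sigma'(g)=(1-\chi(g))/g^2$, $\chi(g_*)=\chi$ and $x_*=\sigma(g_*)>0$. A direct calculation gives
\begin{equation}\label{eq:res}
\lim_{g\to g_*}\big(x_*-\sigma(g)\big)\frac{g(1+yg)}{1+(y+\nu)g}=(1+yg_*)(1-\chi)=q .
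\end{equation}

Call $g\in(-1/y,0)$ \emph{regular} if $\chi(g)<1$ and $1+(y+\nu)g\tau_k\ne0$ for all $k$. At a regular $g$, the derivative of the limiting fixed point map is $\bA\mapsto\frac yKg^2[\bTh\bA\bTh]_{11}\bI$. Its only nonzero eigenvalue is $\chi(g)$, with eigenvector $\bI$. By the implicit function theorem, for all large $N$ and all real $\zeta$ in a fixed neighborhood of $\sigma(g)$, Eq.~\eqref{eq:red} has a real symmetric solution $\bDe$ that converges to the limiting solution.

The derivative of the fixed point map in \eqref{eq:red} is the restriction of $\cK_{11}$ to $\mathcal A$. After shrinking the neighborhood, we therefore have $\cK_{11}[\bI]\prec\bI$. Since $\cK_{11}$ is a positive map, its spectral radius is less than one. By Theorem~\ref{thm:fp}(iii), the neighborhood does not meet $\supp\bmu$, and the solution found there is the Stieltjes transform of $\bmu$.

All negative $g$ close to zero are regular, and they correspond to large real $\zeta$. By analytic continuation, $\bG(\zeta\bI)$ has the form \eqref{eq:red} everywhere off $\supp\bmu$. In particular, $g_N$ and $\bGa_N$ are Stieltjes transforms of compressions of $\bmu$. By Vitali's theorem, they converge locally uniformly off the real axis, and across the neighborhoods just found, to functions satisfying \eqref{eq:lim}.

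\paragraph{The case $\chi<1$.}
The function $\chi(g)$ is decreasing on $(-1/y,0)$. Hence there is $g_0<g_*$ such that every $g\in[g_0,0)$ is regular, except for the finitely many zeros of the factors $1+(y+\nu)g\tau_k$. As $\tau_k<1$ for $k\ge2$, we can choose $g_0$ so that $g_*$ is the only exception. The function $\sigma$ maps $[g_0,0)$ increasingly onto $[\sigma(g_0),\infty)$. By compactness, for every small $\varepsilon>0$ and all large $N$, the measure $\bmu$ vanishes on
\[
[x_*-2\varepsilon,\,x_*-\varepsilon/2]\cup[x_*+\varepsilon/2,\,\infty).
\]
On the circle $|\zeta-x_*|=\varepsilon$, the limit $g(\zeta)$ is the local inverse of $\sigma$ at $g_*$. For small $\varepsilon$, this inverse is holomorphic in the disc. There the functions $g$ and $1+yg\tau_k$ have no zeros, nor does $1+(y+\nu)g\tau_k$ for $k\ge2$, while $1+(y+\nu)g$ has one simple zero.

For large $N$, the winding numbers of $g_N$ and $\det(\bI+\bC\bDe)$ along the circle are therefore zero, and that of $\det\bGa_N$ is $-1$. Since $\det\bG=g_N^{M-K}\det\bGa_N$, Eq.~\eqref{eq:wind} shows that the enclosed mass has trace one. So there is a gap of index one whose width does not depend on $N$. Integrating \eqref{eq:red} along the circle and using \eqref{eq:res}, we find
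\[
\bPi_1=p_N(\bI-\bV\bV^H)+\bV\big(q\bm\beta_1\bm\beta_1^T+o(1)\big)\bV^H
\]
for a scalar $p_N$. From $\Tr\bPi_1=1$ we get $(M-K)p_N\to1-q$. By Theorem~\ref{thm:main}, $\|\E[\tu_1\tu_1^H]-\bPi_1\|_*=O(1/N)$. This proves the first claim.

\paragraph{The case $\chi\ge1$.}
The measures $\ba^H\bmu\,\ba$ converge weakly to a probability measure $\mu_a$. By \eqref{eq:lim}, its Stieltjes transform is $g(1+yg)/(1+(y+\nu)g)$ with $g=g(\zeta)$.

Suppose that $\mu_a$ has an atom at some $x>0$. Then this transform is unbounded at $\zeta=x+\jmath\eta$ as $\eta\downarrow0$. Along a subsequence, either $|g|\to\infty$ or $g\to g_*$. The first case gives $x=\lim\sigma(g)=0$. The second gives $x=x_*$, and by \eqref{eq:res} the mass of the atom is $q\le0$. Both are impossible, so $\mu_a$ has no atoms in $(0,\infty)$.

By \eqref{eq:smooth} and \eqref{eq:rep3}, for every smooth compactly supported $f$,
\[
\sum_l|\ba^H\tu_l|^2f(\tilde\lambda_l)\to\int f\,d\mu_a\quad\text{in probability}.
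\]
Moreover $\tilde\lambda_1\ge\Tr\tR/M\to[\bC]_{11}=\sum_k\tau_k\ge1$ in probability. With \eqref{eq:ell}, this shows that $\tilde\lambda_1$ lies in a fixed compact subinterval of $(0,\infty)$ with probability tending to one. Given $\varepsilon>0$, choose finitely many nonnegative bump functions, each with $\mu_a$-integral less than $\varepsilon$, such that at every point of this interval one of them equals one. Then $|\ba^H\tu_1|^2\le2\varepsilon$ with probability tending to one. Hence $\E|\ba^H\tu_1|^2\to0$. \qed

\end{document}
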